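\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\Serve}{\mathsf{Serve}}
\newcommand{\Draw}{\mathsf{Draw}}

\title{Three's Company: How Far Must a Request Be Split\\ in Online Metric Matching?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online metric matching with $N$ servers, a deterministic algorithm that gives each request to one server cannot beat competitive ratio $2N-1$, whereas one that may divide requests freely achieves $O(\log^2 N)$. We ask how many servers per request a deterministic algorithm needs for a polylogarithmic ratio, and show that the answer is three. With two, the ratio is at least $N$, already on a star. With three, we achieve $O(\log^{10}N)$ in every metric space. If all amounts must also be multiples of $1/b$, for an even $b$, we achieve $O((\log N+N/b)\log^9N)$, against a lower bound of $\Omega(\log N+N/b)$. Our main tool is a deterministic substitute for random tree embeddings, which fixes a single tree and relocates the requests online to suit it. We conclude by showing that, in compact metric spaces, the same threshold between two and three servers applies to matching with distributional advice.
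\end{abstract}

\section{Introduction}
In \emph{online metric matching}, $N$ servers are given in a metric space and $N$ requests arrive one by one. Each request must be assigned on arrival, and the aim is to minimize the total distance. The best deterministic competitive ratio is $2N-1$~\cite{KP93,KMV94}. Randomization lowers it to $O(\log^2N)$~\cite{BBGN14}, provided that the adversary does not see the algorithm's choices.

While studying distributional advice, Canonne, Chen and Mestre~\cite{CCM25} considered the \emph{fractional} variant, in which a request may be divided among servers of unit capacity. Here a polylogarithmic ratio is possible even against an adversary that sees everything: one can deterministically play the expected assignment of the randomized algorithm. The drawback is that requests are spread very thinly. The expected assignment may use all $N$ servers for one request, and the algorithm of~\cite{CCM25} in $\mathbb{R}^d$ cuts every request into $N^d$ pieces.

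This matters whenever each piece has an overhead. An order can be shipped from two or three warehouses, but hardly from all of them. It also leaves open what the gain from fractional assignments is really due to. We therefore ask: \emph{among how many servers must a request be divided before a deterministic algorithm can be polylogarithmically competitive?} To our knowledge this question has not been studied, and no ratio below $2N-1$ was known in general metrics for any constant number of servers per request.

\subsection{Our Results}
Call an algorithm \emph{$k$-split} if it assigns every request to at most $k$ servers. Our main result is a sharp threshold in $k$.
\begin{theorem}[Informal, see \cref{thm:main,thm:hard}]
Every deterministic $2$-split algorithm has competitive ratio at least $N$ on a star. In every metric space, there is a deterministic $3$-split algorithm with competitive ratio $O(\log^{10}N)$.
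\end{theorem}
Thus a second server gains at most a factor of two in the worst case, while a third gains an exponential improvement. We have not optimized the exponent, and we do not match the $O(\log^2N)$ bound for unrestricted splitting in general metrics. For three servers we do obtain $O(\log^2N)$ on ultrametrics, and the optimal $O(\log N)$ on uniform metrics.

The same algorithm settles, up to polylogarithmic factors, how small the pieces must be. Call an algorithm \emph{$b$-grained} if all amounts it assigns are multiples of $1/b$.
\begin{theorem}[Informal, see \cref{thm:main,thm:hard}]
For every even $b$ and every metric space, there is a deterministic algorithm that is $3$-split, $b$-grained and $O((\log N+N/b)\log^9N)$-competitive. On a star, every deterministic $b$-grained algorithm has ratio $\Omega(\log N+N/b)$, however many servers it uses per request.
\end{theorem}

Both upper bounds rest on a reduction that involves no splitting and may be of independent use.
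\begin{theorem}[Informal, see \cref{thm:reduction}]
From the servers alone, one can deterministically build a single hierarchically separated tree that dominates their metric and has the following property. A deterministic online algorithm can move each request to a leaf so that both the total distance moved and the optimal cost of the new instance \emph{in the tree} are $O(\log^9N)\cdot\opt$.
\end{theorem}

Finally, we return to the setting of~\cite{CCM25}, where $\eta$ is the Wasserstein distance between an advice distribution and the empirical distribution of the requests.
\begin{theorem}[Informal, see \cref{thm:advice}]
In every compact metric space, a deterministic $3$-split algorithm has cost at most $\opt+O(\log^{10}N)\cdot N\eta$. On a star, every deterministic $2$-split algorithm can be forced to pay $\opt+(N-1)\cdot N\eta$, with $\eta>0$.
\end{theorem}

\subsection{Our Techniques}
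Suppose that a request arrives at a server that already carries load $x$. The algorithm can fill that server and must send the remaining $x$ elsewhere. With two servers per request, this amount moves as one lump, which the adversary can chase. With three, it can be halved each time.

Halving creates a difficulty of its own. Capacity gets scattered in small fragments, and a later request can collect only three of them. On a tree, this must be controlled at all scales at once. We do so by making every subtree behave like a stock of whole units plus one fractional \emph{tail}, any part of which can be obtained from a \emph{single} server. A node can offer this interface whenever its children do.

For general metrics, the usual approach is to embed into a random tree~\cite{FRT04}. Averaging over trees destroys sparsity, while any fixed tree separates some nearby points, which the adversary can exploit. We fix one tree in which every ball meets few clusters of comparable size, and move requests across cluster boundaries when needed. Done greedily, these moves would cause further moves at larger scales. We prevent this with an auxiliary matching, which accepts a request only if doing so costs an $\varepsilon$ fraction of the request's distance to the nearest available server. The other requests wait. We bound their contribution in terms of $\opt/\varepsilon$ and the cost of the auxiliary matching, and that cost carries a factor $\varepsilon$. For polylogarithmically small $\varepsilon$, the resulting inequalities close.

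\subsection{Other Related Work}
Meyerson, Nanavati and Poplawski~\cite{MNP06} gave the first polylogarithmic randomized algorithm and an $\Omega(\log N)$ lower bound, which holds for fractional algorithms too~\cite{CCM25}. The $O(\log^2N)$ ratio of Bansal et al.~\cite{BBGN14} is the best that we know of for general metrics; see~\cite{GRV26} for a recent account. \Cref{tab} places our bounds among these.

\begin{table}[ht]
\centering
\begin{tabular}{c||c|c}
Servers per request & Lower bound & Upper bound\\ \hline
$1$ & $2N-1$ \cite{KP93,KMV94} & $2N-1$ \cite{KP93,KMV94}\\
$2$ & $N$ (this paper) & $2N-1$ \cite{KP93,KMV94}\\
$3$ & $\Omega(\log N)$ \cite{MNP06,CCM25} & $O(\log^{10}N)$ (this paper)\\
unrestricted & $\Omega(\log N)$ \cite{MNP06,CCM25} & $O(\log^2N)$ \cite{BBGN14}
\end{tabular}
\caption{Deterministic competitive ratios in general metrics.}
\label{tab}
\end{table}

Closest in spirit is the work of Coester and Cosson~\cite{CC26}. They make any fractional $k$-server algorithm on a tree use only multiples of $1/m$, for $m\ge2k^2+k$, at a constant loss. This restricts the denominators, but does not bound by a constant the number of servers involved in a step. Bounded splitting has been studied offline for flows~\cite{BKS05}. Haeupler, Hershkowitz and Zuzic~\cite{HHZ21} replace random trees by a deterministic tree for online network design. Their tree contains several copies of each point, whereas ours contains each unit-capacity server once. For matching with other kinds of predictions, see~\cite{YY26,Ali26}.

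We borrow several tools. Trees with logarithmic separation between levels were used for matching in~\cite{MNP06}. Our tree is a hierarchy of sparse partitions~\cite{AP90,JLNRS05}. Keeping an auxiliary matching, with different prices for forward and backward edges, follows Raghvendra~\cite{Rag16}, and charging to optimal edges inside balls follows Nayyar and Raghvendra~\cite{NR17}. Our way of turning reassignments into irrevocable decisions adapts the one in~\cite{BBGN14}.

\section{Preliminaries}
Throughout, $N\ge2$, logarithms are binary, and
\[
\ell=\lceil\log N\rceil+1,\qquad \Gamma=80\ell .
\]
We write $x^+=\max\{x,0\}$, and use that the harmonic number $H_N$ is at most $\ell$.

\paragraph{Split Matchings.} The algorithm knows a multiset $S$ of $N$ servers in a metric space $(X,\dist)$. Servers at the same location count as different servers. When the $t$-th request $r_t$ of the multiset $R$ arrives, the algorithm irrevocably chooses amounts $x_{t,s}\ge0$ with $\sum_sx_{t,s}=1$, subject to $\sum_tx_{t,s}\le1$ for every server $s$. It pays $\sum_{t,s}x_{t,s}\dist(r_t,s)$. It is \emph{$k$-split} if for each $t$ at most $k$ amounts are nonzero, and \emph{$b$-grained} if all amounts are multiples of $1/b$.

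We write $\opt=\opt(R,S)$ for the minimum cost of a perfect matching, which is also the fractional optimum. An algorithm is \emph{$\beta$-competitive} if it pays at most $\beta\cdot\opt$ on every request sequence. For a deterministic algorithm, this covers adaptive adversaries.

\paragraph{Separated Trees.} A \emph{separated tree} is a rooted tree whose leaves are all at level $0$ and each hold at least one server. A node $v$ at level $i\ge1$ has label $\lambda_v=\Gamma^i$, and leaves have label $0$. The distance $\dist_T$ between two leaves is the label of their lowest common ancestor. We write $\opt_T$ for the optimal cost under $\dist_T$. The servers and requests located below $v$ are denoted $S_v$ and $R_v$, and $n_v$ is the number of children of $v$.

\section{Splitting Requests on a Tree}
We begin with the algorithm for trees.
\begin{theorem}\label{thm:tree}
Let $b\ge2$ be even. On a separated tree with requests at the leaves, there is a deterministic, $3$-split, $b$-grained algorithm with competitive ratio $O(\log N+N/b)$.
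\end{theorem}

\subsection{Two Balancing Lemmas}
The first lemma shows that halving defeats the chase.
\begin{lemma}\label{lem:spill}
Consider $n\le N$ initially empty bins and two kinds of operations. An \emph{insertion} adds any amount to any bin. A \emph{hit} deletes a bin other than the last, and moves its load $x$ to the two lightest remaining bins, each receiving at most $x/2+1/b$. If only one bin remains, it receives everything. If the insertions total at most $\mu$, then the loads moved by hits total at most $6\ell\mu+2n/b$.
\end{lemma}
\begin{proof}
A hit that leaves one bin moves at most $\mu$, so consider the other hits. At an insertion, put a marker on the bin, with weight equal to the inserted amount. At a hit, first erase all markers on the two receiving bins. Then replace each marker on the deleted bin by two markers of half its weight, one on each receiver.

Let $\theta_p=2\mu/p+1/b$. We claim that when $p$ bins remain, each load is at most the weight of the markers on that bin plus $2\theta_p$. Insertions preserve this, and $\theta_p$ grows as $p$ falls. Suppose that a hit leaves $p\ge2$ bins, and that the deleted bin had marker weight $W$. Its load was $x\le W+2\theta_p$. Each receiver had load at most $\mu/(p-1)\le2\mu/p$, so it now has load at most $\theta_p+x/2\le W/2+2\theta_p$. This proves the claim.

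The markers descending from an insertion of amount $a$ are nodes of a binary tree, which has $2^j$ nodes of weight $a2^{-j}$ at depth $j$. A bin holds at most one of them at a time. Hence the hits consume at most $n$ of these nodes, whose total weight is at most $a(\lfloor\log n\rfloor+1)\le a\ell$. The total load moved is therefore at most $\mu+\ell\mu+2\sum_{p=2}^{n}\theta_p\le6\ell\mu+2n/b$.
\end{proof}

The second lemma shows that fragments can be collected as long as there are not too many.
\begin{lemma}\label{lem:pack}
Suppose that some numbers in $[0,1]$ sum to an integer $q\ge1$, and at most $2q+1$ of them are nonzero. One can subtract a total of $1$ from at most three of them so that all stay nonnegative and at most $2q-1$ are nonzero. If the numbers are multiples of $1/b$, so are the amounts subtracted.
\end{lemma}
\begin{proof}
After adding or discarding zeros, write the numbers as $h_1\le\dots\le h_{2q+1}$. Then $h_1+h_2\le 2q/(2q+1)<1$. Let $j\le2q-1$ be the largest index with $h_j+h_{j+1}\le1$. We have $h_j+h_{j+1}+h_{j+2}\ge1$. This follows from maximality if $j<2q-1$, and otherwise from the three largest numbers summing to at least $3q/(2q+1)\ge1$. Subtract all of $h_j$ and $h_{j+1}$, and the remainder from $h_{j+2}$.
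\end{proof}

\subsection{Algorithm for Trees}
Every node $v$ represents the unused capacity below it as the sum of an integer \emph{stock} $w_v$ and a \emph{tail} $h_v\in[0,1]$. Initially $w_v=|S_v|-1$ and $h_v=1$. The node offers two operations.
\begin{itemize}
\item $\Serve_v(r)$ is allowed when $w_v\ge1$. It assigns all of $r$ to at most three servers below $v$, and decreases $w_v$ by $1$. The request $r$ need not lie below $v$.
\item $\Draw_v(x)$ is allowed when $0\le x\le h_v$. It assigns an amount $x$ of the current request to a single server below $v$, and decreases $h_v$ by $x$.
\end{itemize}
The algorithm calls $\Serve$ at the root for the first $N-1$ requests, and $\Draw(1)$ at the root for the last. A leaf sets one of its servers aside for all draws, and uses a fresh server for each call to $\Serve$.

An internal node $v$ passes each draw to one child. It turns each call to $\Serve$ into either one call to $\Serve$ or at most three draws on its children. In particular, $w_v+h_v=\sum_i(w_i+h_i)$ at all times, where $i$ ranges over the children.

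If $\Serve_v(r)$ is called and $r$ lies below a child $i$ with $w_i\ge1$, then $v$ calls $\Serve_i(r)$. Otherwise $r$ is a \emph{miss} at $v$. To handle misses, $v$ goes through four phases. It keeps a set $P$ of children, initially all of them, and we call $e_i=1-h_i$ the \emph{hole} of child $i$.

In Phases 1 and 2, a miss located below a child $i\in P$ is called a \emph{hit}. At a hit, $v$ calls $\Draw_i(h_i)$, removes $i$ from $P$, and \emph{spills} the rest of the request, which equals the hole that $i$ had before this call. To spill, it divides that amount into two multiples of $1/b$, as equally as possible, and draws them from the two members of $P$ with the smallest holes. If $P$ has only one member, it draws everything from that member.

\paragraph{Phase 1.} The invariant is that $\sum_{i\in P}e_i=1-h_v$, and that $w_i=h_i=0$ for $i\notin P$. Consequently,
\begin{equation}\label{eq:phase1}
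w_v=\sum_iw_i+|P|-1 .
\end{equation}
A draw on $v$ is passed to any member of $P$. This is allowed because each member has $h_i\ge h_v$. At a hit below $i$ we have $w_v\ge1$ and $w_i=0$, so $P\neq\{i\}$ by~\eqref{eq:phase1}. The spill is allowed because the holes in $P$ total at most $1$ afterwards.

The first miss that is not a hit ends the phase. The node removes an arbitrary child $z$ from $P$. If $P$ is now empty, then $h_z=h_v$, and the node moves to Phase 4 and handles the miss there. Otherwise the holes in $P$ total $x=h_z-h_v$. The node calls $\Draw_z(x)$ and $\Draw_j(1-x)$ for some $j\in P$, which is allowed since $e_j\le x$. Now $h_z=h_v$, and the holes in $P$ total exactly $1$.

From here on, every draw on $v$ is passed to $z$, which maintains $h_z=h_v$. The quantities
\[
\mu=\sum_{i\in P}e_i\qquad\text{and}\qquad q=\sum_{i\in P}h_i=|P|-\mu
\]
remain integers, and $w_v=q+\sum_iw_i$.

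\paragraph{Phase 2.} This phase lasts until $|P|\ge2\mu+3$ first fails, which may be immediately. Hits are handled as above. At any other miss, $v$ draws $1/2$ from each of the two members of $P$ with the smallest holes, so that $\mu$ grows by $1$. All these draws are allowed. Indeed, at least three members of $P$ have holes of at most $1/2$, and since $b$ is even, each part of a spill is at most $1/2$.

The value $|P|-2\mu$ is at least $-1$ at the start of this phase, and a miss lowers it by at most $2$. So the phase ends with $2\mu-1\le|P|\le2\mu+2$, which gives $|P|\le2q+1$ and $q\le\mu+2$.

\paragraph{Phase 3.} While $q\ge1$, each miss is handled by at most three draws from members of $P$, chosen by applying \cref{lem:pack} to their tails.

\paragraph{Phase 4.} Now $w_v=\sum_iw_i$, so at every miss some child has positive stock. The node \emph{forwards} the miss by calling $\Serve_j(r)$ on such a child $j$. Among these children, it chooses one to which it has forwarded the fewest requests so far.

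\medskip
By induction on the level, all calls are allowed, and the algorithm is $3$-split and $b$-grained.

\subsection{Analysis of Algorithm}
A draw is \emph{terminal} if it is the call $\Draw_i(h_i)$ of a hit, or the last call at the root, or is passed down from one of these. All other draws are \emph{ordinary}. A node's stock is at least the sum of its children's stocks, so a node receiving a terminal draw has stock $0$. It is never called again.

Let $\inn(v)$ be the total amount of the ordinary draws on $v$, plus the number of requests forwarded to $v$ by its parent. These requests are exactly those in calls to $\Serve_v$ that do not lie below $v$. For an internal node $v$, with $i$ ranging over its children, define
\[
\out(v)=\sum_i\inn(i),\qquad \ex(v)=\sum_i(|R_i|-|S_i|)^+,\qquad m_v=\inn(v)+\ex(v).
\]

\begin{lemma}\label{lem:node}
If $v$ ever leaves Phase 1, then $m_v\ge1$. If $m_v=0$, then $\out(v)=0$. In all cases, $\out(v)\le40\ell m_v+4n_v/b$.
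\end{lemma}
\begin{proof}
Write $m=m_v$, and let $f_i$ be the number of requests forwarded to child $i$ so far. A miss below $i$ can occur only after $|S_i|-1$ calls to $\Serve_i$. All but $f_i$ of these calls were for requests below $i$. So the number of misses below $i$ so far is at most
\begin{equation}\label{eq:misses}
(|R_i|-|S_i|)^++1+f_i .
\end{equation}
Nothing is forwarded before Phase 4. The miss that ends Phase 1 either lies outside $v$ or is a second miss below some child, so in that case $m\ge1$. If $m=0$, then $v$ stays in Phase 1 and every spill is zero, so $\out(v)=0$.

We now add up the contributions to $\out(v)$. Ordinary draws passed down contribute at most $m$. By \cref{lem:spill}, with the holes as loads, the spills of Phase 1 contribute at most $6\ell m+2n_v/b$. This suffices if $v$ never leaves Phase 1, so assume that it does, and hence that $m\ge1$.

Take $\mu$ and $P$ at the end of Phase 2, or at the end of the input if that comes first. If Phase 1 led directly to Phase 4, take $\mu=0$ and $P=\emptyset$. Then $\mu$ counts the misses handled in Phases 1 and 2 that were not hits, and these contribute $\mu$. The first miss below any child other than $z$ is a hit if it occurs in these phases, so~\eqref{eq:misses} gives $\mu\le m+1\le2m$. By \cref{lem:spill}, treating the initial holes as insertions, the spills of Phase 2 contribute at most $6\ell\mu+2n_v/b$. Phase 3 contributes at most $\mu+2\le4m$.

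It remains to bound Phase 4. Let $Q=P\cup\{z\}$, so that $|Q|\le2\mu+3\le7m$ if this phase is reached. At any moment of the phase, let $Q'\subseteq Q$ be the set of children with positive stock. There has been no miss below a child in $Q'$. A child outside $Q$ has $f_i=0$, and one of its misses was a hit. Every forwarded request is a miss that is not a hit, so~\eqref{eq:misses} gives
\[
\sum_{i\in Q}f_i\le m+\sum_{i\in Q\setminus Q'}(1+f_i),
\qquad\text{and hence}\qquad
\sum_{i\in Q'}f_i\le m+|Q|\le8m .
\]
So the child chosen for a forwarded request has previously received at most $8m/|Q'|$ of them. Order the children by the time of their last forwarded request. At that time for the $j$-th child from the end, $|Q'|\ge j$. Phase 4 therefore contributes at most $8mH_N+|Q|\le8\ell m+7m$.

The total is at most $(26\ell+14)m+4n_v/b\le40\ell m+4n_v/b$.
\end{proof}

\begin{proof}[Proof of \cref{thm:tree}]
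All sums below range over internal nodes. We first show that the algorithm pays at most
\begin{equation}\label{eq:cost}
\sum_v\lambda_v\bigl(\out(v)+m_v\bigr).
\end{equation}
A piece of a request $r$ reaches its server $s$ through a chain of calls starting at the root. Consider the first call that is not a call to $\Serve$ on a node above or at $r$. If there is none, the piece costs nothing. If it is an ordinary draw or a forwarded request, it is made by a node $v$ above both $r$ and $s$. The piece then costs at most $\lambda_v$ per unit, and is counted in $\out(v)$.

Otherwise it is a terminal draw on a node above or at $r$. If the piece has positive cost, then the lowest common ancestor $y$ of $r$ and $s$ receives a terminal draw, and the cost is at most $\lambda_y$. This happens at most once for each $y$, so it suffices to show that $m_y\ge1$. If $y$ has left Phase 1, this follows from \cref{lem:node}. If not, then $w_y=0$ and~\eqref{eq:phase1} show that $P$ consists only of the child above $s$. So the child $i$ above $r$ has already been hit, after $|S_i|-1$ other requests below it were served. Counting $r$, we get $|R_i|\ge|S_i|+1$. This proves~\eqref{eq:cost}.

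Let $J=\sum_v\lambda_v\out(v)$. The root has no inflow, and labels fall by a factor of at least $\Gamma$ at each level, so $\sum_v\lambda_v\inn(v)\le J/\Gamma$.

At least $(|R_i|-|S_i|)^+$ optimal pairs have their request below $i$ and their server elsewhere. The labels on the path from a request up to its lowest common ancestor with its server sum to at most twice the cost of the pair. Hence $\sum_v\lambda_v\ex(v)\le2\opt_T$.

Finally, $m_v>0$ implies $\lambda_v\le\opt_T$. This is immediate if $\ex(v)>0$. If $\inn(v)>0$, then the parent $v'$ has $m_{v'}>0$ by \cref{lem:node}, and we argue by induction from the root. The numbers $n_v$ sum to at most $N$ on each level, so $\sum_{v:m_v>0}\lambda_vn_v\le2N\opt_T$.

\Cref{lem:node} now gives
\[
J\le40\ell\,(2\opt_T+J/\Gamma)+8(N/b)\opt_T .
\]
Since $\Gamma=80\ell$, we get $J\le(160\ell+16N/b)\opt_T$. The cost~\eqref{eq:cost} is at most $2J+2\opt_T$.
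\end{proof}

\section{From General Metrics to a Single Tree}
Let $V$ be the set of server locations, scaled so that distinct locations are at distance at least $1$. In this section all requests lie in $V$.
\begin{theorem}\label{thm:reduction}
There is a separated tree $T$ with leaf set $V$, depending only on the servers and satisfying $\dist\le\dist_T$, for which the following holds. A deterministic online algorithm outputs a point $r'_t\in V$ when $r_t$ arrives, so that the multiset $R'$ of these points satisfies
\[
\sum_{t}\dist(r_t,r'_t)+\opt_T(R',S)=O(\log^9N)\cdot\opt(R,S).
\]
\end{theorem}

\subsection{Sparse Hierarchical Partitions}
The next two lemmas are standard~\cite{AP90,JLNRS05}. We prove them in the form that we need.
\begin{lemma}\label{lem:balls}
Let $U$ be a multiset of at most $N$ points, and let $\rho>0$. At least half of $U$ can be arranged in groups of diameter at most $2\ell\rho$, such that points in different groups are more than $\rho$ apart.
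\end{lemma}
\begin{proof}
Pick a remaining point, and let $B_j$ consist of the remaining points within distance $j\rho$ of it. The least $j\ge0$ with $|B_{j+1}|\le2|B_j|$ is at most $\ell$. Make $B_j$ a group, delete $B_{j+1}$, and repeat.
\end{proof}

\begin{lemma}\label{lem:hierarchy}
There are nested partitions of $V$ into \emph{clusters}, with singletons at level $0$, such that for $i\ge1$ each level-$i$ cluster has diameter at most $\Gamma^i$, and each ball of radius $\Gamma^{i-1}$ meets at most $\ell$ level-$i$ clusters. The last partition is $\{V\}$, at the first level $i\ge1$ for which $V$ has diameter at most $\Gamma^{i-1}$.
\end{lemma}
\begin{proof}
To build a level $i$ other than the last, choose one representative in each level-$(i-1)$ cluster. Apply \cref{lem:balls} with $\rho=4\Gamma^{i-1}$, and repeat on the ungrouped representatives. After at most $\ell$ rounds all are grouped. Merge the clusters whose representatives share a group. The new clusters have diameter at most $(8\ell+2)\Gamma^{i-1}\le\Gamma^i$. Two clusters from the same round are more than $2\Gamma^{i-1}$ apart, so a ball of radius $\Gamma^{i-1}$ meets at most one cluster per round.
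\end{proof}
These clusters are the nodes of $T$, and the diameter bound gives $\dist\le\dist_T$.

\subsection{Algorithm for Relocating Requests}
Set $\varepsilon=2^{-30}\ell^{-5}$. The algorithm maintains two structures.

\paragraph{Tokens.} One token is placed in each round. A token is either \emph{pinned} to a server or \emph{floating} on a cluster. A server is \emph{live} if no token is pinned to it. The \emph{depth} $\delta(x)$ of a point $x$ is its distance to the nearest live server. Depth is $1$-Lipschitz in $x$ and never decreases over time.

A token is \emph{inside} a cluster if it floats on that cluster or on one of its descendants. Between rounds, we maintain that every cluster with tokens inside has strictly more live servers than tokens inside.

A new token is either pinned to a live server, or floated on a cluster that contains one. Afterwards, every cluster still has at least as many live servers as tokens inside. To restore strictness we \emph{clean up}: while some cluster has equally many of both, and this number is positive, we pin the tokens inside it to its live servers. Working upwards from the lowest level, each token can be pinned within the cluster on which it floats. The two counts fall by the same amount in each ancestor.

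We will use two consequences. When a floating token becomes pinned, its cluster has no live server left. Also, after $N$ rounds every token is pinned, each to a different server.

\paragraph{The Auxiliary Matching.} We keep a matching $M$ between some of the arrived requests and the servers, whether live or not. An arrived request that $M$ does not cover is \emph{pending}.

Consider the digraph with an arc $r\to s$ of length $\dist(r,s)$ for every arrived request $r$ and every server $s$, and an arc $s\to r$ of length $0$ for every $(r,s)\in M$. Let $g(x)$ be the distance in this digraph from $x$ to the set of servers not covered by $M$. A simple path from a pending request to such a server is an augmenting path. We call its length in the digraph its \emph{forward length}.

To \emph{test} a pending request $u$ at \emph{value} $a$, we check whether $g(u)\le\varepsilon a$.
\begin{itemize}
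\item If so, we augment $M$ along a simple path from $u$ of minimum forward length. The last server of this path becomes the \emph{seat} of $u$. A seat never changes, even if $u$ is later rematched in $M$. Different requests have different seats.
\item If not, the test \emph{fails}. The request stays pending, and we set $a(u)=4a$.
\end{itemize}

\paragraph{One Round.} Between rounds, each arrived request \emph{holds} one token. Round $t$ has three steps.
\begin{enumerate}
\item Test $r_t$ at value $\max\{1,\delta(r_t)\}$.
\item Set $u=r_t$. While $u$ has a seat that is not live, $u$ takes the token pinned to its seat, and the previous holder of that token becomes the new $u$. When this loop ends, place a new token, held by $u$, as follows.
\begin{itemize}
\item If $u$ has a seat $s$, which is then live, pin the token to $s$.
\item If $u$ is pending, let $s$ be a live server nearest to $u$. If $\delta(u)=0$, pin the token to $s$. Otherwise, let $i\ge1$ be least with $\delta(u)\le\Gamma^{i-1}$, and float the token on the level-$i$ cluster containing $s$.
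\end{itemize}
Output the location of $s$ as $r'_t$, and clean up.
\item If $t<N$, then while some pending request $u$ has $a(u)\le\delta(u)$, choose one with the smallest $a(u)$ and test it at value $a(u)$.
\end{enumerate}
A request that holds the token pinned to its own seat never loses it, because seats are distinct. So the loop in Step 2 visits distinct requests and terminates. Step 3 terminates because depths are finite and values quadruple.

\subsection{Analysis of Algorithm}
Let $\lambda_t$ be the label of the cluster on which the $t$-th token is floated, or $0$ if that token is placed pinned. We relate four quantities:
\begin{itemize}
\item the displacement $\Delta=\sum_t\dist(r_t,r'_t)$;
\item the total label $E=\sum_t\lambda_t$;
\item the sum $F$ of the values of all failed tests;
\item the total forward length $\Phi$ of all augmentations.
\end{itemize}
Note that $\Phi$ is the total length of all edges ever inserted into $M$, counted with multiplicity.

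\begin{lemma}\label{lem:basic}
We have $\opt_T(R',S)\le E$, and
\[
\Delta\le2\Phi+3E,\qquad E\le8\ell\Gamma^2F,\qquad \Phi\le\varepsilon\Delta+4\varepsilon F .
\]
\end{lemma}
\begin{proof}
Matching each $r'_t$ to the server where the $t$-th token ends up costs at most $E$ in the tree.

\emph{Bounding $\Delta$.} Let $\pos(u)$ be the location of $u$ while it is pending, and its seat afterwards. The \emph{site} of the $t$-th token is $r'_t$ while it floats, and its server once it is pinned. Let $\Psi\ge0$ be the sum, over requests $u$ holding a token, of the distance from $\pos(u)$ to the site of that token.

Suppose that Step 2 visits $u_0=r_t,u_1,\dots,u_k$. For $j\ge1$, request $u_j$ gives up a token whose site is $\pos(u_{j-1})$. This removes the term $\dist(\pos(u_{j-1}),\pos(u_j))$ from $\Psi$. The new terms of $u_0,\dots,u_{k-1}$ are zero, and that of $u_k$ is $\dist(\pos(u_k),r'_t)\le\lambda_t$. By the triangle inequality, $\dist(\pos(r_t),r'_t)$ plus the change in $\Psi$ is at most $2\lambda_t$. Pinning the new token later raises $\Psi$ by at most a further $\lambda_t$.

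Seating a request moves its position by at most the full metric length of the augmenting path. This adds to $\dist(r_t,\pos(r_t))$ in Step 1, and to $\Psi$ in Step 3. Every edge deleted from $M$ was inserted earlier, so these lengths total at most $2\Phi$. Summing over all rounds gives $\Delta\le2\Phi+3E$.

\emph{Bounding $E$.} Only pending requests float tokens, and a pending request never takes a token from another. So a pending request $u$ places a new token only after its previous one has been pinned and taken. If that token was floated, its cluster has no live server left. Hence the level-$i$ clusters used by $u$ are distinct. They all meet the ball of radius $\Gamma^{i-1}$ around $u$, so there are at most $\ell$ of them.

Let $a_u$ be the largest value at which $u$ ever fails. Whenever $u$ floats a token, $1\le\delta(u)\le4a_u$. The upper bound comes from Step 1 if $u$ has just arrived, and from Step 3 of the previous round otherwise. The level $i$ used then satisfies $\Gamma^i\le\Gamma^2\delta(u)\le4\Gamma^2a_u$. Summing over levels, $u$ contributes at most $8\ell\Gamma^2a_u$ to $E$.

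\emph{Bounding $\Phi$.} A successful test in Step 1 has forward length at most $\varepsilon\delta(r_t)$. This holds also when $\delta(r_t)=0$, because a forward length below $1$ is zero. Moreover $\delta(r_t)\le\dist(r_t,r'_t)$, since $r'_t$ holds a server that is live at that time. A successful test in Step 3 has four times the value of the same request's last failed test.
\end{proof}

It remains to bound $F$. For this we need a failure to remain valid after $M$ changes.
\begin{lemma}\label{lem:monotone}
While $u$ is pending, $g(u)$ never decreases.
\end{lemma}
\begin{proof}
A new request has no incoming arcs, so its arrival changes no distances. An augmentation shrinks the set of uncovered servers, deletes some arcs, and adds an arc $s\to r$ of length $0$ for each arc $r\to s$ of a shortest path. The old distances satisfy $g(s)\le g(r)$ for each such pair. Thus they obey the triangle inequality along every arc of the new digraph, and vanish on the uncovered servers. They are therefore lower bounds on the new distances.
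\end{proof}

\begin{lemma}\label{lem:scale}
For every $\lambda\ge1$, the values of the failed tests with value in $[\lambda,2\lambda)$ sum to at most $4\opt/\varepsilon+32\ell\Phi$. There are no such tests unless $\lambda<\opt/\varepsilon$.
\end{lemma}
\begin{proof}
Fix an optimal perfect matching $M^*$ of all $N$ requests. At any moment, a pending request $u$ starts a path that follows $M^*$ from requests to servers, and $M$ from servers to requests. This path ends at a server not covered by $M$, so its $M^*$-edges have total length at least $g(u)$. In particular $g(u)\le\opt$, which gives the second claim. The paths of different pending requests are disjoint.

Let $U$ be the set of requests that fail a test with value in $[\lambda,2\lambda)$. Each fails exactly one such test. Apply \cref{lem:balls} to $U$ with $\rho=\lambda/(2\ell)$, and fix a group $Z$. Its diameter is at most $\lambda$.

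Let $u$ be the last member of $Z$ to fail its test. We claim that all members of $Z$ are pending at that moment. Suppose instead that $u'\in Z$ was seated earlier. This happened in Step 3, at a value of at least $4\lambda$. At that time $\delta(u')\ge4\lambda$, so the location of $u$ had depth at least $3\lambda$. If $u$ arrived later, all of its tests would have value at least $3\lambda$, which is false. So $u$ was already pending, with $a(u)<2\lambda\le\delta(u)$. But then Step 3 would not have chosen $u'$, whose value was larger. This proves the claim.

By \cref{lem:monotone}, at that moment every member $u$ of $Z$ has $g(u)>\varepsilon\lambda$. Consider the shortest prefix of its path whose $M^*$-edges have total length more than $\varepsilon\lambda$. There are two cases.
\begin{itemize}
\item All requests on this prefix lie within distance $\rho/2$ of $u$. Then we charge $u$ to the $M^*$-edges of the prefix.
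\item Some request on the prefix is farther away. Then we cut the path at its first vertex at distance more than $\rho/2$ from $u$. The part before the cut has metric length more than $\rho/2$, of which at most $\varepsilon\lambda\le\rho/4$ lies on $M^*$-edges. So its $M$-edges have total length more than $\rho/4$, and their servers lie within distance $\rho/2$ of $u$. We charge $u$ to these $M$-edges.
\end{itemize}
Within one group, no edge is charged twice, because the paths are disjoint. Different groups are examined at different moments, but their $(\rho/2)$-neighborhoods are disjoint. So they charge $M^*$-edges of different requests, and $M$-edges of different servers. All charged $M$-edges are counted in $\Phi$. Therefore
\[
\frac{|U|}{2}\le\frac{\opt}{\varepsilon\lambda}+\frac{4\Phi}{\rho}=\frac{\opt}{\varepsilon\lambda}+\frac{8\ell\Phi}{\lambda},
\]
and the values in question sum to at most $2\lambda|U|$.
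\end{proof}

\begin{proof}[Proof of \cref{thm:reduction}]
Divide the failed tests into ranges $[\lambda,2\lambda)$, where $\lambda\ge1$ is a power of two. Each range contains at most $N$ tests, so the ranges with $\lambda\le\opt/N$ contribute at most $4\opt$ to $F$. By \cref{lem:scale}, at most $\log(N/\varepsilon)+1\le36\ell$ other ranges are nonempty, and
\begin{equation}\label{eq:F}
F\le4\opt+36\ell\,(4\opt/\varepsilon+32\ell\Phi).
\end{equation}
By \cref{lem:basic}, $\Phi\le2\varepsilon\Phi+\varepsilon(24\ell\Gamma^2+4)F$, and so $\Phi\le50\varepsilon\ell\Gamma^2F$. After substituting this in~\eqref{eq:F}, the coefficient of $F$ on the right is
\[
36\cdot32\cdot50\cdot\varepsilon\ell^3\Gamma^2=57600\cdot6400\cdot2^{-30}<\tfrac12 .
\]
Hence $F=O(\ell/\varepsilon)\cdot\opt=O(\ell^6)\cdot\opt$. It follows that $\Phi=O(\ell^4)\cdot\opt$, and by \cref{lem:basic} both $E$ and $\Delta$ are $O(\ell^9)\cdot\opt$.
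\end{proof}

\section{The Threshold Between Two and Three}
\subsection{Algorithm for General Metrics}
We now combine the two previous sections.
\begin{theorem}\label{thm:main}
Let $b\ge2$ be even. In every metric space, there is a deterministic, $3$-split, $b$-grained algorithm with competitive ratio
\[
O\bigl((\log N+N/b)\log^9N\bigr).
\]
In particular, $b=2N$ gives ratio $O(\log^{10}N)$. The factor $\log^9N$ can be replaced by $\log N$ if the server locations form an ultrametric, and by $1$ if they are equidistant.
\end{theorem}
\begin{proof}
As in~\cite{MNP06}, first move each request to a nearest server location. The total distance moved is at most $\opt$, and the optimum at most doubles. So we may assume that requests lie in $V$.

When $r_t$ arrives, compute $r'_t$ by \cref{thm:reduction}, pass it to the algorithm of \cref{thm:tree} on $T$, and use the resulting amounts for $r_t$. By the triangle inequality and $\dist\le\dist_T$, the cost is at most
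\[
\sum_t\dist(r_t,r'_t)+O(\log N+N/b)\cdot\opt_T(R',S),
\]
which gives the first bound.

For an ultrametric, no relocation is needed. Scale the smallest positive distance to $\Gamma$, and round all positive distances up to powers of $\Gamma$. This gives a separated tree with $\dist\le\dist_T\le\Gamma\dist$. If the locations are equidistant, then $\dist_T=\dist$.
\end{proof}

\subsection{Hardness Results}
The \emph{star} has a center and $N$ leaves, with one server at each leaf. The leaves are at distance $1$ from the center and at distance $2$ from each other.
\begin{theorem}\label{thm:hard}
On the star, every deterministic $2$-split algorithm has competitive ratio at least $N$. Every deterministic $b$-grained algorithm has ratio at least $1+2\sum_{j=2}^N\max\{1/j,1/b\}=\Omega(\log N+N/b)$.
\end{theorem}
\begin{proof}
We use the adversary from the fractional lower bound of~\cite{CCM25}. The first request is at the center. Each later request is at a most loaded leaf among those not yet requested. Then $\opt=1$. The first request costs $1$, and a request at a leaf of load $x$ costs at least $2x$.

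Before round $t\ge2$, the algorithm has assigned $t-1$ units, and only $t-2$ leaves have been requested. So the other $j=N-t+2$ leaves carry a total load of at least $1$. The largest of their loads is at least $1/j$. For a $b$-grained algorithm it is also at least $1/b$, being positive. This proves the second claim.

For a $2$-split algorithm, give a piece \emph{weight} $1$ if its amount exceeds $1/2$, weight $1/2$ if its amount equals $1/2$, and weight $0$ otherwise. Each request consists of at most two pieces summing to $1$, so it has total weight exactly $1$. The pieces on a server sum to at most $1$, so they have total weight at most $1$. By the same count as before, some unrequested leaf carries positive weight, and hence load at least $1/2$. Thus each of the $N$ requests costs at least $1$.
\end{proof}
The proof applies to every execution separately. It therefore also covers randomized algorithms, if the adversary sees their past assignments. For even $b$, \cref{thm:main} shows that the second bound is tight on the star up to a constant factor.

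\section{Extension to Distributional Advice}
Following~\cite{CCM25}, suppose that the algorithm receives a probability distribution $\mathcal{A}$ in advance. Identify each multiset of $N$ points with its empirical distribution, and let $\eta=W_1(\mathcal{A},R)$, where $W_1$ is the $1$-Wasserstein distance. For two such multisets, $\opt(R,D)=N\cdot W_1(R,D)$.
\begin{theorem}\label{thm:advice}
In every compact metric space, there is a deterministic $3$-split algorithm with advice whose cost is at most $\opt+O(\log^{10}N)\cdot N\eta$. On the star, there is an advice distribution for which every deterministic $2$-split algorithm pays at least $\opt+(N-1)\cdot N\eta$ on some input with $\eta>0$.
\end{theorem}
\begin{proof}
We route requests through predicted points, as in~\cite{CCM25,YY26}. Let $D$ be a multiset of $N$ points minimizing $W_1(\mathcal{A},D)$. It exists by compactness; we make no claim about the time needed to find it. Since $R$ is itself a candidate, $W_1(\mathcal{A},D)\le\eta$, and so $\opt(R,D)\le2N\eta$.

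Fix an optimal matching between $D$ and $S$. Run the algorithm of \cref{thm:main}, with ratio $\beta=O(\log^{10}N)$, using $D$ as its servers. Send each piece on to the partner in $S$ of the point that receives it. The result is $3$-split and costs at most
\[
\beta\opt(R,D)+\opt(D,S)\le\opt+(\beta+1)\opt(R,D)\le\opt+2(\beta+1)N\eta .
\]

For the lower bound, let $\mathcal{A}$ be uniform on the leaves. The adversary of \cref{thm:hard} produces an input with $\opt=N\eta=1$ on which the algorithm pays at least $N$.
\end{proof}

\section{Conclusion and Future Directions}
We showed that three servers per request are necessary and sufficient for a deterministic polylogarithmic competitive ratio in general metrics. Several questions remain.

\paragraph{Lowering the Exponent.} Nine of our ten logarithmic factors come from \cref{thm:reduction}, and we know of no obstacle to removing most of them. Is the best $3$-split ratio within a constant factor of the best unrestricted fractional ratio?

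\paragraph{The Exact Value for Two Servers.} The optimal $2$-split ratio lies between $N$ and $2N-1$. We do not know whether the second server helps at all in the worst case.

\paragraph{Relocating Requests in Other Problems.} \Cref{thm:reduction} lets any matching algorithm for separated trees run in a general metric without a random embedding. It would be interesting to know which other online problems admit such a reduction.

\end{document}
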